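\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fpi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Identification of the dynamic stochastic block model\\ from a single edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the time series of one edge reveals about a dynamic stochastic block model with $Q$ groups. The transition matrix is assumed to have full rank. The edge distributions need only be distinct, so they may be binary, and they may vary in time. From $Q^2+3Q-3$ time points, one edge always identifies the transition matrix and the within-group distributions. It is compatible with exactly $2^{k-1}$ parameters up to label swapping, where $k$ is the largest number of independent strands into which the node process splits. In particular, one edge identifies the whole model whenever $Q$ is prime. Two adjacent edges identify it for every $Q$. None of these statements excludes an exceptional null set.
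\end{abstract}

{\sl Key words: dynamic network, stochastic block model, hidden Markov model, identifiability, symmetric square, token graph}

\section{Introduction}

In the dynamic stochastic block model (SBM) of \citet{Yang} and \citet{MM}, the nodes of a network move between $Q$ latent groups according to independent Markov chains, and the law of an edge depends on the current groups of its endpoints. \citet{MM} identify the parameters generically for binary edges on sufficiently many nodes, and on three nodes for parametric weights whose finite mixtures are identifiable. \citet{BH} obtain nonparametric point identification. They need nine nodes if the edge distributions are linearly independent. For edges with few states they need $m^2$ nodes, where $m$ is determined by a rank condition, and in the binary case this means at least $Q^2$ nodes. For static binary models with distinct groups, \citet{GKP} show that $4Q^2-Q$ nodes always suffice. Consistency of estimators in the dynamic SBM is studied by \citet{LM} for a growing number of nodes.

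Both \citet{MM} and \citet{BH} start from single snapshots, building on \citet{AMR11}. The snapshots supply the edge distributions and tell which pair of groups each of them belongs to. Once this is known, the proof of Theorem 1 in \citet{BH} reads off the transition matrix from just one edge, as does the proof in \citet{MM}. We ask whether the rest of the network was needed at all. \emph{Does the time series of one edge determine the model?}

One edge is a hidden Markov model whose states are the unordered pairs of groups. The theory of such models can at best return these states as an unstructured set. It does not tell which states are within-group pairs, or which pairs have a group in common, and there is no second edge to compare with. We show that the transition probabilities carry this information, with exactly one exception. If a group is a combination of independently evolving attributes, then an edge cannot tell which attributes belong to the same endpoint.

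Section \ref{sec:model} fixes the model. In Section \ref{sec:ident}, Theorem \ref{th:main} lists all parameters that are compatible with the law of one edge, and Corollary \ref{cor:main} gives the resulting criterion for identification. Theorem \ref{th:three} shows that two adjacent edges remove the ambiguity. The minimal number of nodes is therefore two or three, and we say which. The price is a longer observation period than in \citet{BH}, and Theorem \ref{th:time} shows that for one edge its length must grow at least linearly in $Q$. Examples are given in Section \ref{sec:ex}, open questions in Section \ref{sec:concl}, and proofs in Section \ref{sec:proofs}.

Two lines of work are close to our proofs. The first step adapts to time-varying distributions the theorem of \citet{AHL} on hidden Markov models with distinct state-dependent distributions, which in turn develops \citet{AMR09}. For time-constant distributions their theorem can also be applied to a triangle, where within-group pairs are easy to recognize, and this would give three nodes with $2Q^3+1$ time points. Our main step resembles the reconstruction of a graph from its two-token graph, recently achieved by \citet{LH}. The coordinate exchanges below appear in that setting in \citet{ZZLK}, and \citet{LH} use distance functions, as we do, to detect product structure. Their theorem concerns unweighted graphs and tokens that never meet. It does not apply to our chain of pairs, in which the two members may coincide and typically every transition is possible.

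We write $[Q]=\{1,\ldots,Q\}$, $A^\top$ for the transpose of $A$, and $\one$ for a vector of ones. A permutation $\phi$ is identified with the matrix $\Phi$ that maps the unit vector $e_x$ to $e_{\phi(x)}$.

\section{The dynamic stochastic block model}\label{sec:model}

Let $Q\ge2$. The node processes $(Z_i^t)_{1\le t\le T}$, $i=1,\ldots,n$, are independent stationary Markov chains on $[Q]$. They share an ergodic (irreducible and aperiodic) transition matrix $\rho$ with stationary distribution $\fpi=(\pi_q)$. Given all node processes, the edge variables $X_{ij}^t$, $i<j$, $1\le t\le T$, are independent, and $X^t_{ij}$ has distribution $\mu^t_{ql}=\mu^t_{lq}$ if $Z_i^t=q$ and $Z_j^t=l$. The $\mu_{ql}^t$ are arbitrary distributions on a measurable space $\cX$. For binary edges they are Bernoulli with parameters $p_{ql}^t$. The parameter is $\vartheta=(\rho,\mu)$, and objects belonging to a second parameter $\tilde\vartheta$ carry a tilde. A \emph{global label swap} applies one permutation of $[Q]$ to $\rho$ and to all $\mu^t$.

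Let $\cS$ be the set of the $N=Q(Q+1)/2$ unordered \emph{pairs} $qr=rq$ of groups, including the \emph{diagonal} pairs $qq$. Put $c_{qq}=1$ and $c_{qr}=\sqrt2$ for $q\ne r$. The pair $Y^t=Z_1^tZ_2^t$ is a Markov chain on $\cS$ with transition matrix and stationary distribution
\begin{equation}\label{eq:S}
S(qr,lm)=\frac{c_{lm}^2}{2}\,(\rho_{ql}\rho_{rm}+\rho_{qm}\rho_{rl}),\qquad \varpi(qr)=c_{qr}^2\,\pi_q\pi_r .
\end{equation}
It is the hidden chain of the edge process $(X_{12}^t)_{t}$.

A \emph{factorization} of $\rho$ with $k$ factors consists of an identification $[Q]=C_1\times\cdots\times C_k$ with all $|C_j|\ge2$, a permutation $\gamma$ of $[k]$, and stochastic matrices $\rho_j$ with rows indexed by $C_j$ and columns by $C_{\gamma(j)}$, such that
\begin{equation}\label{eq:fact}
\rho_{ql}=\prod_{j=1}^k\rho_j\big(q_j,l_{\gamma(j)}\big),\qquad q,l\in[Q].
\end{equation}
If $\gamma$ is the identity, this says that $\rho$ is a Kronecker product. In general $\rho$ maps product distributions to product distributions, so that $\fpi$ is a product distribution by ergodicity. A node process then consists of $k$ independent \emph{strands}, where strand $j$ is coordinate $\gamma^t(j)$ at time $t$. Let $k(\rho)\ge1$ be the largest number of factors in a factorization of $\rho$.

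Given an identification $[Q]=C_1\times\cdots\times C_k$ and a set $J\subseteq[k]$, the \emph{exchange} $\tau_J$ is the permutation of $\cS$ that interchanges the coordinates in $J$ between the two members of a pair. Exchanges are involutions which fix the diagonal pairs. We have $\tau_J=\tau_{J'}$ exactly if $J'$ is $J$ or its complement, so there are $2^{k-1}$ of them.

\section{Identification}\label{sec:ident}

We use the following assumptions.
\begin{itemize}
\item[a.] The matrix $\rho$ has full rank, and for each $t$ the distributions $\mu_x^t$, $x\in\cS$, are pairwise distinct.
\item[b.] No two entries of $\fpi$ are equal, or the model is restricted to parameters whose within-group distributions $\mu_{qq}^t$ do not depend on $t$.
\end{itemize}
Assumption a.\ and the first alternative in b.\ concern the true parameter only. The second alternative in b.\ is a constraint on both parameters under comparison. As in \citet{MM} and \citet{BH}, the role of b.\ is to match the labels at different times.

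\subsection{A single edge}

\begin{theorem}\label{th:main}
Suppose that a.\ and b.\ hold and that $T\ge Q^2+3Q-3$. Fix a factorization of $\rho$ with $k=k(\rho)$ factors. Then $(X_{12}^1,\ldots,X_{12}^T)$ has the same distribution under $\tilde\vartheta$ as under $\vartheta$ if and only if, after a global label swap of $\tilde\vartheta$, there is a set $J\subseteq[k]$ such that
\begin{equation}\label{eq:fibre}
\tilde\rho=\rho,\qquad \tilde\mu_x^t=\mu^t_{\tau_{\gamma^t(J)}(x)}\quad\text{for all }x\in\cS,\ 1\le t\le T.
\end{equation}
Up to global label swapping there are exactly $2^{k(\rho)-1}$ such parameters.
\end{theorem}

The proof runs as follows. The edge process determines $S$ up to permutations of $\cS$. From $S$ we form a positive definite matrix and take its logarithm. In the logarithm only one member of a pair moves at a time, so its nonzero entries form a graph, and moves into or out of a diagonal pair carry an extra factor $\sqrt2$. This factor singles out the diagonal pairs, and $S(qq,ll)=\rho_{ql}^2$ then gives $\rho$. It remains to find the symmetries that fix the diagonal. We show that they turn $[Q]$ into the vertex set of a product of simplices, on which they act as exchanges.

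\begin{cor}\label{cor:main}
Under the assumptions of Theorem \ref{th:main}, one edge identifies $\rho$, $\fpi$ and all $\mu_{qq}^t$ up to global label swapping. It identifies $\vartheta$ if and only if $k(\rho)=1$. This is the case
\begin{itemize}
\item for every $\rho$ if $Q$ is prime,
\item for arbitrary $Q$ if $\pi_q\pi_r\ne\pi_l\pi_m$ for any four distinct groups, hence for almost every $\rho$.
\end{itemize}
\end{cor}

Indeed, exchanges fix the diagonal pairs, and if $k(\rho)\ge2$ then $Q$ is composite and $\fpi$ is a nontrivial product distribution.

\begin{remark}[{\sl Comparison with the rank condition}]
For binary edges, Theorem 3 of \citet{BH} assumes that the $Q^m$ conditional distributions of a graph on $m$ nodes, given the node states, are linearly independent, and it uses $n\ge m^2$ nodes. For the $Q$ assignments $(l,1,\ldots,1)$ these distributions depend on $l$ through polynomials of degree at most $m-1$ in $p^t_{1l}$. Hence that assumption forces $m\ge Q$. For $Q=2$ and $Q=3$, their Corollary 4 uses $16$ and $25$ nodes at three time points. Corollary \ref{cor:main} uses two nodes at $7$ and $15$ time points, respectively. \hfill$\diamond$
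\end{remark}

\begin{remark}[{\sl Time-constant edge distributions}]\label{rem:const}
If the model is restricted to $\mu^t=\mu$ for all $t$, then $T\ge Q^2+Q$ suffices. The compatible parameters are those in (\ref{eq:fibre}) for which $\gamma(J)$ is $J$ or its complement. \hfill$\diamond$
\end{remark}

\begin{remark}[{\sl The number of groups}]\label{rem:order}
Under a.\ and for $T\ge Q^2+Q$, no model with fewer than $Q$ groups reproduces the distribution of the edge. Thus the infinite edge process identifies $Q$ among all models that satisfy a. \hfill$\diamond$
\end{remark}

\subsection{Two edges, and the number of time points}

Edges without common endpoints are independent copies of each other, so their joint distribution says no more than that of one edge. The next theorem covers every other set of observed edges.

\begin{theorem}\label{th:three}
Under the assumptions of Theorem \ref{th:main}, the distribution of $(X_{12}^t,X_{13}^t)_{1\le t\le T}$ identifies $\vartheta$ up to global label swapping. Hence the smallest number of nodes that identifies $\vartheta$ is two if $k(\rho)=1$, and three otherwise.
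\end{theorem}

A binary edge has $2^T$ possible histories, so a parameter count only asks for $T$ of order $\log Q$. Point identification needs much more.

\begin{theorem}\label{th:time}
Let $Q\ge 8$, $T\le Q/2-3$ and $\rho=\frac12I+\frac1{2Q}\one\one^\top$. There is a continuum of binary time-constant parameters with transition matrix $\rho$ that satisfy a., are pairwise different even up to label swapping, and give the same distribution to $(X_{12}^1,\ldots,X_{12}^T)$.
\end{theorem}

\begin{remark}[{\sl Both parts of a.\ are needed}]\label{rem:needed}
If either part of a.\ is dropped, then no fixed number of nodes identifies binary time-constant models for all $Q$, however large $T$ is. \hfill$\diamond$
\end{remark}

\section{Illustrations}\label{sec:ex}

In Scenario 2 of \citet{BH} there are three groups, $\rho$ has eigenvalues $1$, $0.4$, $0.4$, and the six edge distributions are distinct, linearly dependent and constant in time. By Remark \ref{rem:const}, one edge at $12$ time points identifies this parameter among time-constant models.

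The smallest ambiguous example has $Q=4$. Label the groups $00,01,10,11$, and let each bit flip independently with probability $0.2$ in each step. Then $k(\rho)=2$, and the nontrivial exchange transposes the pairs $\{00,11\}$ and $\{01,10\}$. Therefore the matrices of edge probabilities
\[
p=\frac1{20}\begin{pmatrix}10&2&3&\mathbf 6\\2&8&\mathbf 1&4\\3&\mathbf 1&7&5\\ \mathbf 6&4&5&9\end{pmatrix},\qquad
\tilde p=\frac1{20}\begin{pmatrix}10&2&3&\mathbf 1\\2&8&\mathbf 6&4\\3&\mathbf 6&7&5\\ \mathbf 1&4&5&9\end{pmatrix}
\]
produce the same edge process, and by Theorem \ref{th:main} no third parameter does. A second edge separates them, since $\PP(X_{12}^t=X_{13}^t=1)$ is $1498/25600$ under $p$ and $1458/25600$ under $\tilde p$.

\section{Concluding remarks}\label{sec:concl}

Under assumption a., a long observation period can replace all but two or three nodes of the network. For instance, if many edges are followed over time but their endpoints are not recorded, the marginal law of an edge still determines the group dynamics.

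We have not determined the optimal number of time points for one edge. By Theorems \ref{th:main} and \ref{th:time}, its worst-case order lies between $Q$ and $Q^2$. Our arguments also leave open the case of tied edge distributions, which includes the affiliation model. By Remark \ref{rem:needed}, an answer there has to depend on the pattern of the ties.

\section{Proofs}\label{sec:proofs}

For a vector $u$ indexed by $[Q]$ let $\check u(qr)=u_qu_r$. The vectors $\check u$ span $\R^\cS$, and $S\check u=(\rho u)^{\vee}$. Hence $S$ is invertible if and only if $\rho$ is. We put $\Delta=\diag(\varpi)$ and write $S^*=\Delta^{-1}S^\top\Delta$ for the time reversal of $S$.

\subsection{Recovering the unlabelled chain of pairs}

Write $X^t=X_{12}^t$. For measurable $U\subseteq\cX$ let $\mu^t(U)=(\mu_x^t(U))_{x\in\cS}$ and $D_t(U)=\diag(\mu^t(U))$. For measurable $A\subseteq\cX^{t-1}$ and $B\subseteq\cX^{T-t}$ define vectors in $\R^\cS$ by
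\[
a_t(A)_x=\PP\big((X^s)_{s<t}\in A\mid Y^t=x\big),\qquad b_t(B)_x=\PP\big((X^s)_{s>t}\in B\mid Y^t=x\big).
\]
Then
\begin{equation}\label{eq:three}
\PP\big((X^s)_{s\le T}\in A\times U\times B\big)=a_t(A)^\top\Delta D_t(U)\,b_t(B),
\end{equation}
and $b_{t-1}(U\times B)=SD_t(U)b_t(B)$, $a_{t+1}(A\times U)=S^*D_t(U)a_t(A)$. The following lemma is a version of \citet[Theorem 1]{AHL}.

\begin{lemma}\label{lem:hmm}
Assume a., $T\ge2N$, and that the edge process has the same distribution under $\vartheta$ and $\tilde\vartheta$. For $N\le t\le T-N+1$ the vectors $a_t(A)$ span $\R^\cS$, so do the vectors $b_t(B)$, and there is a permutation matrix $\Phi_t$ with
\[
\tilde a_t=\Phi_ta_t,\qquad \tilde b_t=\Phi_tb_t,\qquad \tilde\mu^t=\Phi_t\mu^t,\qquad \tilde\varpi=\Phi_t\varpi .
\]
If $t+1$ is also in this range, then $\tilde S\Phi_{t+1}=\Phi_tS$.
\end{lemma}

\begin{proof}
Let $W_t$ be the span of the $b_t(B)$, which contains $\one$. Let $W_t^+\supseteq W_t$ be the sum of the spaces $D_t(U)W_t$. Since the $\mu_x^t$ are distinct, the $D_t(U)$ generate the algebra of all diagonal matrices. So $W_t^+=W_t$ only if $W_t=\R^\cS$. As $W_{t-1}\supseteq SW_t^+$ and $S$ is invertible, $\dim W_t\ge\min(N,T-t+1)$. In the same way the $a_t(A)$ span a space of dimension at least $\min(N,t)$.

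Fix $t$ in the stated range and take $U=\cX$ in (\ref{eq:three}). The array $a_t(A)^\top\Delta b_t(B)=\tilde a_t(A)^\top\tilde\Delta\tilde b_t(B)$ has rank $N$. Two factorizations of it through $\R^N$ differ by an invertible matrix $\Phi_t$, that is, $\tilde b_t=\Phi_tb_t$ and $\Delta a_t=\Phi_t^\top\tilde\Delta\tilde a_t$. For general $U$, (\ref{eq:three}) now gives $\tilde D_t(U)=\Phi_tD_t(U)\Phi_t^{-1}$. The columns of $\Phi_t^{-1}$ are thus common eigenvectors of all $D_t(U)$, hence multiples of unit vectors. Taking $B=\cX^{T-t}$ shows $\Phi_t\one=\one$, so $\Phi_t$ is a permutation matrix and $\tilde\mu^t=\Phi_t\mu^t$. Taking $A=\cX^{t-1}$ gives $\tilde\varpi=\Phi_t\varpi$, and then $\tilde a_t=\Phi_ta_t$. The last claim follows from $b_t(\cX\times B)=Sb_{t+1}(B)$ and the same identity for $\tilde\vartheta$.
\end{proof}

\subsection{Isomorphisms of symmetric squares}

For $u\in\R^Q$ and a $Q\times Q$ matrix $A$ define
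\[
u^{[2]}(qr)=c_{qr}u_qu_r,\qquad A^{[2]}(qr,lm)=\frac{c_{qr}c_{lm}}2\,(A_{ql}A_{rm}+A_{qm}A_{rl}).
\]
Then $A^{[2]}u^{[2]}=(Au)^{[2]}$, and $A\mapsto A^{[2]}$ respects products and transposes.

Let $M$ be symmetric and positive definite, and let $L=\log M$. The symmetric matrices $(e^{sL})^{[2]}$, $s\in\R$, form a one-parameter group, whose generator is $\hat L=\log M^{[2]}$. Differentiation at $s=0$ gives
\begin{equation}\label{eq:leibniz}
(\hat Lu^{[2]})(qr)=c_{qr}\big((Lu)_qu_r+u_q(Lu)_r\big).
\end{equation}
It also shows that $\hat L(x,y)=0$ if $x$ and $y$ have no common member, and that for $r\ne m$
\begin{equation}\label{eq:weights}
\hat L(qr,qm)=\begin{cases}L_{rm},&q\notin\{r,m\},\\ \sqrt2\,L_{rm},&q\in\{r,m\}.\end{cases}
\end{equation}
Let $G$ and $\hat G$ be the graphs on $[Q]$ and $\cS$ whose edges are the nonzero off-diagonal entries of $L$ and $\hat L$. An edge of $\hat G$ moves one member of a pair along an edge of $G$. Call $M$ \emph{irreducible} if no ordering of $[Q]$ makes it block diagonal with several blocks. In that case $G$ is connected.

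\begin{prop}\label{prop:diag}
Let $M$ and $\tilde M$ be symmetric and positive definite, with $M$ irreducible. Let $\varpi$ and $\tilde\varpi$ be formed as in (\ref{eq:S}) from positive vectors $\fpi$ and $\tilde\fpi$. If a permutation $\phi$ of $\cS$ satisfies $\tilde M^{[2]}=\Phi M^{[2]}\Phi^\top$ and $\tilde\varpi=\Phi\varpi$, then it maps the diagonal pairs onto the diagonal pairs.
\end{prop}

\begin{proof}
We have
\[
\frac{M^{[2]}(qr,qr)}{\varpi(qr)}=\frac{M_{qq}M_{rr}+M_{qr}^2}{2\pi_q\pi_r}\le\frac{M_{qq}}{\pi_q}\cdot\frac{M_{rr}}{\pi_r},
\]
with equality exactly for $q=r$. The left side therefore attains its maximum only at diagonal pairs, and the same holds for $\tilde M$. So some diagonal pair is mapped to a diagonal pair. Since $G$ is connected, it is enough to show that if $\phi(oo)=\tilde o\tilde o$ and $l$ is a neighbour of $o$ in $G$, then $\phi(ll)$ is diagonal.

Taking logarithms, we see that $\phi$ is an isomorphism from $\hat G$ to the corresponding graph of $\tilde M$, and that it preserves the weights (\ref{eq:weights}). All neighbours of $\tilde o\tilde o$ contain $\tilde o$. Hence $\phi(ol)=\tilde o\tilde l$ for some $\tilde l\ne\tilde o$, and $w:=L_{ol}=\tilde L_{\tilde o\tilde l}\ne0$.

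Suppose that $\phi(ll)\ne\tilde l\tilde l$, and let $y=\phi^{-1}(\tilde l\tilde l)$. Then $y$ is a neighbour of $ol$ other than $oo$ and $ll$, so it is $om$ or $lm$ with $m\notin\{o,l\}$. In the second case $m$ is adjacent to $o$, and $oo$ and $y$ have the two common neighbours $ol$ and $om$. This is impossible, because $\tilde o\tilde o$ and $\tilde l\tilde l$ have only one. Thus $y=om$. The edge between $ol$ and $om$ is mapped to the edge between $\tilde o\tilde l$ and $\tilde l\tilde l$, whence $L_{lm}=\sqrt2\,w$. The same argument for $\phi^{-1}$ shows that $\phi(ll)=\tilde o\tilde m$ with $\tilde m\notin\{\tilde o,\tilde l\}$.

The pair $lm$ is adjacent to $om$ and to $ll$. Its image is adjacent to $\tilde l\tilde l$ and to $\tilde o\tilde m$ and differs from $\tilde o\tilde l$, so $\phi(lm)=\tilde l\tilde m$. The edge between $ll$ and $lm$ has weight $\sqrt2L_{lm}=2w$. Its image joins $\tilde o\tilde m$ and $\tilde l\tilde m$ and has weight $w$, a contradiction.
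\end{proof}

\begin{prop}\label{prop:exchange}
Let $M$ be symmetric, positive definite and irreducible. Let $\cG$ be the group of permutations of $\cS$ that fix every diagonal pair and commute with $M^{[2]}$. There is an identification $[Q]=C_1\times\cdots\times C_s$ with all $|C_j|\ge2$ in which every element of $\cG$ is an exchange. In particular, $|\cG|\le2^{s-1}\le Q/2$.
\end{prop}

\begin{proof}
The elements of $\cG$ commute with $\hat L$ and are automorphisms of $\hat G$. Let $F$ be the space of all $f\in\R^Q$ for which $qr\mapsto f_q+f_r$ is $\cG$-invariant.

\medskip\noindent{\sl Step 1: indicator functions in $F$.}
Let $d$ be the distance in $G$. The distance in $\hat G$ from the fixed vertex $oo$ to $qr$ is $d(o,q)+d(o,r)$, so $d(o,\cdot)\in F$ for every $o$. Evaluation therefore embeds $[Q]$ into the dual space $F^*$, and we regard the groups as points of $F^*$. Each point $o$ is the unique minimizer of the linear function $d(o,\cdot)$ on $[Q]$. Consequently, no three points of $[Q]$ are collinear.

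Let $f\in F$ and $u_q=e^{f_q}$. Then $u^{[2]}$ is $\cG$-invariant, and so are $\hat Lu^{[2]}$ and the entrywise quotient of these two vectors. By (\ref{eq:leibniz}), $F$ contains the function
\[
q\mapsto\frac{(Lu)_q}{u_q}=\sum_lL_{ql}\,e^{f_l-f_q}=\sum_{\alpha\in F^*}e^{\alpha(f)}g_\alpha(q).
\]
Here $g_\alpha(q)=L_{q,q+\alpha}$ if $q+\alpha\in[Q]$, and $g_\alpha(q)=0$ otherwise. The functions $f\mapsto e^{\alpha(f)}$ on $F$ are linearly independent, so each $g_\alpha$ lies in $F$.

Call $\alpha\ne0$ a \emph{step} if $g_\alpha\ne0$, and call the support $H_\alpha$ of $g_\alpha$ a \emph{level}. Different steps may have the same level. We have $q\in H_\alpha$ exactly if $q+\alpha$ is a neighbour of $q$ in $G$, and $H_{-\alpha}=H_\alpha+\alpha$. Since no three points are collinear, $H_\alpha\cap H_{-\alpha}=\emptyset$. For $q\in H_\alpha$ we obtain $\alpha(g_\alpha)=g_\alpha(q+\alpha)-g_\alpha(q)=-g_\alpha(q)$. So $g_\alpha$ is constant on its support, and $F$ contains the indicator $1_H$ of every level $H$.

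\medskip\noindent{\sl Step 2: the product structure.}
Let $\alpha$ and $\beta$ be steps. The number $\alpha(1_{H_\beta})=1_{H_\beta}(q+\alpha)-1_{H_\beta}(q)$ is the same for all $q\in H_\alpha$. Suppose that it equals $-1$. Then $H_\alpha\subseteq H_\beta$. For $q\in H_\alpha$, the point $q+\beta$ lies outside $H_\beta$, hence outside $H_\alpha$. Thus $\beta(1_{H_\alpha})=-1$ and $H_\beta\subseteq H_\alpha$, so that $H_\beta=H_\alpha$. Likewise $\alpha(1_{H_\beta})=1$ implies $H_\beta=H_{-\alpha}$. If $\Lambda(q)$ denotes the set of levels that contain $q$, we have shown that
\begin{equation}\label{eq:slide}
H_\alpha\in\Lambda(q)\quad\Longrightarrow\quad H_{-\alpha}\notin\Lambda(q),\quad \Lambda(q+\alpha)=\big(\Lambda(q)\setminus\{H_\alpha\}\big)\cup\{H_{-\alpha}\}.
\end{equation}

Form the graph on the levels with edges $\{H_\alpha,H_{-\alpha}\}$, and let $C_1,\ldots,C_s$ be its components. Each has at least two vertices. By (\ref{eq:slide}), moving $q$ in $G$ lets us slide any member of $\Lambda(q)$ along any edge of this graph while the other members stay in place, and two members are never adjacent. Hence $\Lambda(q)$ has at most one member in each $C_j$. The number of members in $C_j$ is constant along the edges of $G$ and positive for some $q$, so it is always one.

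Thus $\Lambda$ maps $[Q]$ to $C_1\times\cdots\times C_s$, and by sliding it is onto. Suppose that $\Lambda(q)=\Lambda(q')$. By (\ref{eq:slide}), a sequence of steps that leads from $q$ to $q'$ can be repeated from $q'$, and it ends at $2q'-q\in[Q]$. Since no three points are collinear, $q=q'$. We use the bijection $\Lambda$ to identify $[Q]$ with $C_1\times\cdots\times C_s$. The edges of $G$ are then exactly the moves of one coordinate $j$ along an edge of $C_j$.

\medskip\noindent{\sl Step 3: each $\phi\in\cG$ is an exchange.}
As $1_H\in F$ for all levels $H$, the map $\phi$ preserves the unordered pair $\{q_j,r_j\}$ of $j$th coordinates of $qr$, for every $j$. Hence $\phi(x)=\tau_{J(x)}(x)$ for some set $J(x)$. We show that $J(x)$ can be chosen independently of $x$.

For $i\ne j$ let $\cS_{ij}$ be the set of pairs whose members differ both in coordinate $i$ and in coordinate $j$. The projection of $x\in\cS_{ij}$ to these coordinates has the form $\bar x=\{(a,b),(a',b')\}$. The projection of $\phi(x)$ is either $\bar x$ or $\bar x^*=\{(a,b'),(a',b)\}$. In the second case call $x$ \emph{crossed}. This happens exactly if $J(x)$ separates $i$ from $j$.

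Let $x,y\in\cS_{ij}$ be adjacent in $\hat G$. Interchanging $i$ and $j$ if necessary, we may write $\bar x$ as above and $\bar y=\{(a,b),(a'',b')\}$, where $a''\ne a$ and possibly $a''=a'$. Then $\bar x\cap\bar y^*=\bar x^*\cap\bar y=\emptyset$. But $\phi(x)$ and $\phi(y)$ are adjacent and so have a common member. Therefore $x$ and $y$ are both crossed or both uncrossed.

Now fix two elements of $C_i$, two elements of $C_j$, and one element of each other factor. Exactly two pairs $x_1,x_2\in\cS_{ij}$ have these coordinates. The map $\phi$ permutes them, so both are crossed or neither is. On a connected graph, two unlabelled tokens can be moved between any two positions without meeting \citep[Lemma 2.2; the case of two vertices is trivial]{LH}. Hence every pair in $\cS_{ij}$ is joined to $x_1$ or $x_2$ by a path of $\hat G$ inside $\cS_{ij}$. It follows that all pairs in $\cS_{ij}$ are crossed, or none is.

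Finally, let $J=J(x_0)$ for a pair $x_0$ whose members differ in all coordinates. Let $x$ be any pair, and let $K$ be the set of coordinates in which its members differ. Then $J(x)$ and $J$ separate the same elements of $K$, so $J(x)\cap K$ is $J\cap K$ or $K\setminus J$. In both cases $\phi(x)=\tau_J(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\noindent{\sl Step 1: the parameters (\ref{eq:fibre}) are compatible.}
The $2k$ strands of nodes $1$ and $2$ are independent, and strand $j$ has the same distribution for both nodes. Interchanging the strands in $J$ between the nodes thus leaves their joint distribution unchanged, and it replaces $Y^t$ by $\tau_{\gamma^t(J)}(Y^t)$. So (\ref{eq:fibre}) gives the same edge process as $\vartheta$. By a., it defines $2^{k-1}$ different parameters. They have the same, pairwise distinct, within-group distributions, so no two of them are related by a label swap. It remains to show that there are at most $2^{k-1}$ compatible parameters up to global label swapping.

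\medskip\noindent{\sl Step 2: an irreducible matrix.}
Put
\[
R=\diag(\fpi)^{1/2}\rho\,\diag(\fpi)^{-1/2},\qquad M=R^{Q-1}(R^\top)^{Q-1}.
\]
Then $M$ is positive definite, and $R^{[2]}=\Delta^{1/2}S\Delta^{-1/2}$ by (\ref{eq:S}). We claim that $M$ is irreducible.

The matrix $R$ is a contraction by Jensen's inequality. So the fixed space of $R^h(R^\top)^h$ is $V_h=\{v:\|(R^\top)^hv\|=\|v\|\}$. These spaces decrease, and $V_{h+1}=\{v\in V_1:R^\top v\in V_h\}$. Hence they decrease strictly until they become constant. By ergodicity $R^h$ converges to the orthogonal projection onto $\sqrt{\fpi}$, so their limit is the line through $\sqrt{\fpi}$, and $V_{Q-1}$ is this line. If $M$ had several blocks, the restrictions of $\sqrt{\fpi}$ to the blocks would be linearly independent fixed vectors. This proves the claim. Let $\cG$ be the group of Proposition \ref{prop:exchange} for this $M$.

\medskip\noindent{\sl Step 3: the transition matrix.}
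Let $\tilde\vartheta$ be compatible with the edge process. Since $T\ge Q^2+3Q-3$, Lemma \ref{lem:hmm} applies for $N\le t\le N+2Q-2$. In particular $\tilde S$ and $\tilde\rho$ are invertible. The lemma gives $\tilde\Delta=\Phi_t\Delta\Phi_t^\top$, and therefore $\tilde R^{[2]}=\Phi_tR^{[2]}\Phi_{t+1}^\top$ for consecutive times in this range. Multiplying $Q-1$ of these identities, and then multiplying by the transpose, we get
\begin{equation}\label{eq:M}
\tilde M^{[2]}=\Phi_tM^{[2]}\Phi_t^\top,\qquad t\in I_0:=\{N,\ldots,N+Q-1\}.
\end{equation}
By Proposition \ref{prop:diag}, for $t\in I_0$ there is a permutation $\sigma_t$ of $[Q]$ with $\phi_t(qq)=\sigma_t(q)\sigma_t(q)$. It satisfies $\tilde\pi_{\sigma_t(q)}=\pi_q$ and $\tilde\mu^t_{\sigma_t(q)\sigma_t(q)}=\mu^t_{qq}$. Under either alternative in b., this determines $\sigma_t$ independently of $t$. After a global label swap of $\tilde\vartheta$, all $\phi_t$ with $t\in I_0$ fix the diagonal pairs. Then
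\[
\tilde\rho_{ql}^2=\tilde S(qq,ll)=S(qq,ll)=\rho_{ql}^2 .
\]
So $\tilde\rho=\rho$, $\tilde S=S$ and $\tilde M=M$. By (\ref{eq:M}), $\Phi_t\in\cG$ for $t\in I_0$.

\medskip\noindent{\sl Step 4: all time points.}
Extend the sequence $(\Phi_t)$ to $t\in\mathbb Z$ by $\Phi_{t+1}=S^{-1}\Phi_tS$, in agreement with Lemma \ref{lem:hmm}. As $|I_0|=Q>|\cG|$, two terms with indices in $I_0$ coincide. Hence the sequence is periodic, and each of its terms occurs in $I_0$. Thus all $\Phi_t$ lie in $\cG$ and commute with $\Delta$, and
\[
\Phi_N\in\cH:=\bigcap_{t\in\mathbb Z}S^t\cG S^{-t}.
\]
The group $\cH$ depends only on $\rho$ and is normalized by $S$.

Apply the identities $\tilde b_N=\Phi_Nb_N$ and $\tilde a_N=\Phi_Na_N$ to the event $\{X^t\in U\}$. They give
\[
S^{t-N}\tilde\mu^t=\Phi_NS^{t-N}\mu^t\quad(t>N),\qquad (S^*)^{N-t}\tilde\mu^t=\Phi_N(S^*)^{N-t}\mu^t\quad(t<N).
\]
Transposing $S\Phi_{t+1}=\Phi_tS$ shows that $S^*\Phi_t=\Phi_{t+1}S^*$. We conclude that $\tilde\mu^t=\Phi_t\mu^t$ for all $1\le t\le T$. So $\tilde\vartheta$ is determined by $\Phi_N$, and there are at most $|\cH|$ compatible parameters up to global label swapping.

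\medskip\noindent{\sl Step 5: $|\cH|\le2^{k-1}$.}
By Proposition \ref{prop:exchange}, $\cH$ consists of exchanges for some identification $[Q]=C_1\times\cdots\times C_s$. Merge factors that are not separated by any $J$ with $\tau_J\in\cH$. We may then assume that any two factors are separated by such a $J$. We still have $|\cH|\le2^{s-1}$, so it suffices to prove $s\le k$.

Regard $u\in\mathbb C^Q$ as a tensor in $\mathbb C^{C_1}\otimes\cdots\otimes\mathbb C^{C_s}$. The vector $\check u$ is $\tau_J$-invariant exactly if all $2\times2$ minors of the flattening of $u$ along $J$ vanish, that is, if $u$ is a function of the coordinates in $J$ times a function of the others. If a nonzero $u$ splits in this way along $J$ and along $J'$, then each of its two factors for $J$ splits along $J'$. To see this, fix the arguments of the other factor at a point where it does not vanish. Therefore $\check u$ is $\cH$-invariant if and only if $u$ is decomposable, $u=u_1\otimes\cdots\otimes u_s$. Since $S$ normalizes $\cH$ and $S\check u=(\rho u)^\vee$, the matrix $\rho$ maps decomposable tensors to decomposable tensors.

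By the theorem of \citet{West}, a linear bijection of a tensor product of finite-dimensional complex spaces with this property has the form
\[
u_1\otimes\cdots\otimes u_s\mapsto\rho_1u_{\gamma'(1)}\otimes\cdots\otimes\rho_su_{\gamma'(s)}
\]
with a permutation $\gamma'$ and invertible linear maps $\rho_j$. Thus $\rho_{ql}=\prod_j\rho_j(q_j,l_{\gamma'(j)})$. Because $\rho\one=\one$, we can rescale the factors so that $\rho_j\one=\one$ for all $j$. Each entry of $\rho_j$ is then a sum of entries of $\rho$, so $\rho_j$ is stochastic. This is a factorization (\ref{eq:fact}) with $s$ factors, and $s\le k$ follows. \qed

\begin{proof}[{\sl Proof of Remarks \ref{rem:const} and \ref{rem:order}}]
For time-constant distributions and $T\ge Q^2+Q=2N$, Lemma \ref{lem:hmm} applies at $t=N$ and $t=N+1$. The relation $\tilde\mu=\Phi_t\mu$ determines $\Phi_t=\Phi$, so $\tilde S=\Phi S\Phi^\top$. The two edge processes then have the same distribution for every $T$, and Theorem \ref{th:main} applies. The parameter (\ref{eq:fibre}) is constant in time exactly if $\tau_{\gamma(J)}=\tau_J$. For Remark \ref{rem:order}, the array in the proof of Lemma \ref{lem:hmm} has rank $N$, while its rank is smaller in any model with fewer groups.
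\end{proof}

\subsection{Proof of Theorem \ref{th:three}}

Suppose that the two edges have the same joint distribution under $\tilde\vartheta$ and $\vartheta$. By Theorem \ref{th:main} we may assume (\ref{eq:fibre}). The permutation $\Phi=\Phi_N$ of Lemma \ref{lem:hmm} is then $\tau=\tau_{\gamma^N(J)}$. Let
\[
K(x,y)=\PP(Z_1^NZ_2^N=x,\ Z_1^NZ_3^N=y),
\]
which is the same under both parameters. Given the three node states at time $N$, the past of the edge $\{1,2\}$ and the future of the edge $\{1,3\}$ are independent. Hence
\[
a_N(A)^\top K\,b_N(B)=\PP\big((X_{12}^s)_{s<N}\in A,\ (X_{13}^s)_{s>N}\in B\big)=a_N(A)^\top\Phi^\top K\Phi\,b_N(B).
\]
Both families of vectors span $\R^\cS$, so $K(\tau x,\tau y)=K(x,y)$ for all $x,y$. For $q\ne r$ this yields $K(qq,\tau(qr))=K(qq,qr)>0$. So $\tau(qr)$ contains $q$, and in the same way it contains $r$. Thus $\tau$ is the identity, $J$ is empty or all of $[k]$, and $\tilde\vartheta=\vartheta$. \qed

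\subsection{Proof of Theorem \ref{th:time} and of Remark \ref{rem:needed}}

The matrix $\rho=\frac12I+\frac1{2Q}\one\one^\top$ is ergodic and has full rank. In each step, a node redraws its group uniformly with probability $1/2$. Given the times of the redraws, the time axis of each node is divided into intervals $v$ that carry independent uniform groups $\xi_v$. Join two intervals of different nodes if they overlap, and call the result the \emph{overlap graph}. For binary time-constant edges, the conditional probability of any given outcome has the form
\begin{equation}\label{eq:overlap}
\mathbb E\prod_{e=\{v,v'\}}\psi_e\big(p_{\xi_v\xi_{v'}}\big).
\end{equation}
The product runs over the edges of the overlap graph, and the $\psi_e$ are polynomials of degree at most $T$ that do not depend on $p$.

\begin{proof}[{\sl Proof of Theorem \ref{th:time}}]
Choose $h$ coprime to $Q$ with $Q/2-2\le h<Q/2$. One of $(Q-1)/2$, $Q/2-1$ and $Q/2-2$ will do. Then $T\le h-1$. Let $\zeta$ be a primitive $Q$th root of unity. For small complex $\varepsilon$, the polynomial
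\[
z^Q+\varepsilon z^{Q-h}-\bar\varepsilon z^h-1
\]
has exactly one root $z_l$ near each $\zeta^l$, and
\[
z_l=\zeta^l\Big(1+\frac{2\mathrm i}{Q}\operatorname{Im}(\bar\varepsilon\zeta^{hl})+O(|\varepsilon|^2)\Big).
\]
The set of roots is invariant under $z\mapsto1/\bar z$, so $|z_l|=1$. By Newton's identities, $\sum_lz_l^j=0$ for $1\le j\le h-1$.

If $ql$ and $q'l'$ are different pairs with $\zeta^{q+l}=\zeta^{q'+l'}$, then $\zeta^{hq}+\zeta^{hl}\ne\zeta^{hq'}+\zeta^{hl'}$. This is because two numbers are determined by their sum and product, and $l\mapsto\zeta^{hl}$ is injective. So for a suitable direction and a small modulus of $\varepsilon$, the $N$ products $z_qz_l$ are distinct. For $|w|=1$ put
\[
p_{ql}=\tfrac12+\tfrac14\operatorname{Re}(wz_qz_l).
\]
These $N$ probabilities are distinct for all but finitely many $w$. As $p_{11}$ takes a continuum of values, we obtain a continuum of parameters up to label swapping.

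For a polynomial $\psi$ of degree at most $T$, the average $Q^{-1}\sum_l\psi(p_{ql})$ equals the constant term of the Laurent polynomial $\psi\big(\frac12+\frac18(z+z^{-1})\big)$. It depends neither on $q$ nor on $w$. For two nodes the overlap graph is a forest, since in chronological order each of its edges brings in a new interval. Removing one leaf at a time, we find that (\ref{eq:overlap}) is a product of such constant terms. It therefore does not depend on $w$.
\end{proof}

\begin{proof}[{\sl Proof of Remark \ref{rem:needed}}]
Fix the number $n$ of nodes. If all rows of $\rho$ are equal, then the snapshots are independent and identically distributed. Their distribution is given by $2^{\binom n2}$ polynomials in $p$. For $N>2^{\binom n2}$ these cannot determine $p$ up to finitely many choices, even among matrices with distinct entries.

Now let $\rho=\frac12I+\frac1{2Q}\one\one^\top$ and $p_{ql}=\frac14+\frac12A_{ql}$, where $A$ is the adjacency matrix of a graph on $[Q]$. The overlap graph is an interval graph with cliques of size at most $n$, so its treewidth is less than $n$. Since $A_{ql}\in\{0,1\}$, the expression (\ref{eq:overlap}) is a linear combination of the homomorphism densities in $A$ of subgraphs of the overlap graph, with coefficients that do not depend on $A$. By \citet{CFI} and \citet{Dv}, for every $n$ there are two nonisomorphic graphs of equal order that receive the same number of homomorphisms from every graph of treewidth less than $n$. The two resulting parameters are not related by a label swap, and they give the same distribution on $n$ nodes for every $T$.
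\end{proof}

\end{document}
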